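\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\tO}{\tilde O}

\title{A Near-Optimal Algorithm for Adversarial Bandits with Knapsacks\\ against Paced Strategies}
\author{Claude}
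\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bandits with Knapsacks (BwK) when an adversary chooses both the rewards and the resource consumptions. No learner has vanishing regret against every fixed distribution over arms in this model. We compare instead with the distributions that are \emph{$D$-paced}: on every time interval, they exceed the even share of the budget $B$ by at most $D$. With $K$ arms and benchmark reward $\OPT$, we show that the minimax regret is, up to logarithmic factors and truncation at $\OPT$,
\[
\sqrt{K\,\OPT}+\OPT\sqrt{K/B}+\OPT\min\bigl\{D\sqrt K/B,\ \sqrt{D/B}\bigr\}.
\]
The upper bound holds for every horizon $T$, and the lower bound once $T$ exceeds a polynomial in the other parameters. Our algorithm never exceeds the budget and does not need to know $\OPT$. Its regret depends only logarithmically on $T$ and on the number of resources, whereas the earlier bandit guarantee for this benchmark grows like $\sqrt{DT}$. For $D=\tO(\sqrt B)$, our rate is the optimal rate of i.i.d.\ BwK. As an application, we obtain that rate for every budget size when the consumptions are stochastic and the rewards are adversarial.
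\end{abstract}

\section{Introduction}

Bandits with Knapsacks (BwK) extends the multi-armed bandit problem to decisions that use up limited resources \citep{bks}. In each of $T$ rounds, a learner pulls one of $K$ arms or skips the round. A pull yields a reward and consumes some amount of each of $m$ resources, and the learner sees these quantities only for the arm that it pulled. It tries to collect as much reward as possible while using at most $B$ units of each resource. When the rounds are i.i.d., the optimal regret is
\begin{equation}\label{eq:iid}
\tilde\Theta\bigl(\sqrt{K\,\OPT}+\OPT\sqrt{K/B}\bigr),
\end{equation}
where $\OPT$ is the reward of the benchmark. This rate contains no power of $T$. That matters in applications such as advertising, where the budget pays for a small fraction of the opportunities.

In \emph{adversarial} BwK, the learner cannot know whether to spend now or to save for better rounds. It must therefore lose a factor of order $\log T$ against the best fixed distribution over arms \citep{isss}.

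Recent work restores vanishing regret by asking the benchmark to spend at a roughly even pace \citep{blmsx25,blmsx26}. Consider a benchmark that overspends by at most $D$ on every interval. Under bandit feedback, the result of \citet{blmsx25} gives regret of order $\sqrt{DT}$ when $B$ is proportional to $T$. This is far from \eqref{eq:iid}. Random fluctuations alone make $D$ of order $\sqrt T$ on such i.i.d.\ instances, where the bound becomes $T^{3/4}$. For small budgets, any bound that is polynomial in $T$ can be vacuous. To our knowledge, the optimal regret against paced strategies under bandit feedback has remained open.

This paper settles the question for fixed distributions over arms. \emph{We determine the minimax regret of adversarial BwK against $D$-paced distributions up to logarithmic factors, for all budget sizes, and we show that it equals the i.i.d.\ rate \eqref{eq:iid} whenever $D=\tO(\sqrt B)$.} In detail:
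\begin{enumerate}
\item We give a meta-algorithm that turns a base learner with a Lagrangian guarantee into one that respects the budget on every run. It needs no estimate of $\OPT$.
\item We give a base learner for any finite class $\cU$ of distributions. The spending history of a distribution is hidden by bandit feedback, and the learner replaces it by a \emph{backlog tracker}. Uneven pacing then costs an additive $\tO(\OPT\cdot D\sqrt{\log|\cU|}/B)$. A grid over all distributions yields the rate in the abstract.
\item We deduce the rate \eqref{eq:iid} for adversarial rewards and stochastic consumptions.
\item We prove that every term of the rate is necessary, already with one resource.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:meta} describes the meta-algorithm, and Section~\ref{sec:regret} gives the base learner and the regret bounds. Section~\ref{sec:stoch} treats stochastic consumptions and Section~\ref{sec:lower} states the lower bound.

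\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Rewards}&\textbf{Consumptions}&\textbf{Benchmark}&\textbf{Regret, up to logarithms}\\ \hline
\citet{bks}&i.i.d.&i.i.d.&Best policy&$\sqrt{K\,\OPT}+\OPT\sqrt{K/B}$\\ \hline
\citet{isss}&i.i.d.&i.i.d.&Best policy&$(T/B)\sqrt{KT}$\\
&Adversarial&Adversarial&Any distribution&$\Omega(\OPT)$\\ \hline
\citet{blmsx25}&Adversarial&Adversarial&$D$-paced, in $\cU$&$\sqrt{KT\log|\cU|}+\sqrt{DT}$, for $B=\Theta(T)$\\ \hline
&Adversarial&Adversarial&$D$-paced, in $\cU$&$\mathcal R+\OPT\min\{D\sqrt{\log|\cU|}/B,\sqrt{D/B}\}$\\
\textbf{This paper}&Adversarial&Adversarial&$D$-paced&$\mathcal R+\OPT\min\{D\sqrt K/B,\sqrt{D/B}\}$ (tight)\\
&Adversarial&Stochastic&Feasible in mean&$\mathcal R$\\ \hline
\end{tabular}}
\caption{Guarantees for BwK, with $\mathcal R:=\sqrt{K\,\OPT}+\OPT\sqrt{K/B}$. The entry for \citet{blmsx25} uses that a $D$-paced strategy is within Earth Mover's Distance $O(DT)$ of a strategy that never overspends. Their strategies may change over time, while ours are fixed distributions.}
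\label{tab:prior}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Stochastic BwK}
\citet{bks} introduced the model and proved matching upper and lower bounds of the form \eqref{eq:iid}. Their algorithms use confidence intervals for stationary means. The primal-dual algorithms of \citet{isss} and \citet{cck} use adversarial learners as components. Their i.i.d.\ regret is $\tO((T/B)\sqrt{KT})$, which matches \eqref{eq:iid} when both $B$ and $\OPT$ are proportional to $T$.

\paragraph{Adversarial BwK}
\citet{isss} showed that the optimal competitive ratio is logarithmic in $T$, and \citet{ks} sharpened its dependence on $m$. \citet{ft} obtained better ratios for approximately stationary inputs. \citet{stradi} proved regret bounds against benchmarks that follow a given spending plan.

\paragraph{Paced benchmarks}
\citet{mty} showed that one cannot compete with every action that meets a constraint only on average over the horizon. For soft constraints and full information, \citet{liak} restricted the benchmark to be feasible on every window of a given length. \citet{bs} used the interval condition that we adopt, and obtained bounds of order $\sqrt{DT}$. The closest works are those of \citet{blmsx25,blmsx26}. The first measures pacing by Earth Mover's Distance and allows bandit feedback; see Table~\ref{tab:prior}. The second competes with $D$-pacing experts under a hard budget, in models with full information or lookahead.

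\paragraph{Techniques}
\citet{sv} let the weight of a constraint grow exponentially with its accumulated violation. \citet{lj} gave a form of this device in which the weight is fixed before each round, and combined it with a bandit learner. Our meta-algorithm is an epoch version of the same device. Our consumption estimates modify implicit exploration \citep{knvm,neu}. The log-barrier is a standard source of first-order bandit bounds \citep{fllst,wl}, and \citet{bcl} combined it with the entropy. The trackers resemble dynamic mirror descent \citep{hw}, here with estimated dynamics and with price changes as gradients.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup and notation}

Round $t$ has a reward vector $r_t\in[0,1]^K$ and a consumption vector $c_{t,i}\in[0,1]^K$ for each resource $i\in[m]$. A null arm $\bot$ has no reward and no consumption. Let $\Delta:=\{u\in\mathbb R_+^K:\sum_a u[a]\le1\}$, where the missing mass goes to $\bot$. In round $t$:
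\begin{enumerate}
\item The learner chooses $x_t\in\Delta$ and draws $a_t\in[K]\cup\{\bot\}$ from it.
\item It earns $r_t[a_t]$ and consumes $c_{t,i}[a_t]$ units of each resource $i$.
\item It observes these $m+1$ numbers and nothing else.
\end{enumerate}
A learner is \emph{budget-feasible} if $\sum_t c_{t,i}[a_t]\le B$ holds with probability one, for every $i$ and every input. We write
\[
\rho:=B/T,\qquad \REW:=\sum_{t=1}^T r_t[a_t],\qquad R(u):=\sum_{t=1}^T\ip{r_t}{u}.
\]

\begin{definition}
A distribution $u\in\Delta$ is \textbf{$D$-paced} if $\sum_{t\in I}(\ip{c_{t,i}}{u}-\rho)\le D$ for every resource $i$ and every interval $I\subseteq[T]$. We let $\OPT_D$ be the largest value of $R(u)$ over $D$-paced $u\in\Delta$. The regret is $\OPT_D-\EE[\REW]$.
\end{definition}

For example, $u$ is $D$-paced if its cumulative consumption of each resource stays within $D/2$ of $\rho t$. The definition also allows $u$ to underspend by any amount.

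Logarithms are natural unless a base is shown. We set $L:=1+\log(mKT^2)$, and $\tO$ hides powers of $L$. Inequalities between vectors hold coordinatewise, and $\EE_{t-1}$ is the expectation given the first $t-1$ rounds.

\subsection{Assumptions}

\begin{assumption}[Oblivious input]\label{ass:obl}
The vectors $r_t$ and $c_{t,i}$ are arbitrary and are fixed before the first round.
\end{assumption}

\begin{assumption}[Known parameters]\label{ass:par}
The learner knows $K\ge2$, $m\ge1$, $T\ge2$, and numbers $1\le D\le B\le T$. It is given a finite nonempty class $\cU\subseteq\Delta$, and we set $d:=1+\log|\cU|$.
\end{assumption}

The learner is not told which members of $\cU$ are paced, and nothing is assumed about the others. Corollary~\ref{cor:all} passes from finite classes to all of $\Delta$.

\section{Meta-Algorithm for Adversarial BwK}\label{sec:meta}

Let $\bar D:=D+1$ and define
\begin{equation}\label{eq:par}
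W:=8\sqrt{KLB}+4\sqrt L\,\min\bigl\{\bar D\sqrt d,\ \sqrt{\bar DB}\bigr\},\qquad
\varepsilon:=\frac{20LW}{B},\qquad \theta:=\frac{W}{16L}.
\end{equation}
If $\varepsilon\ge1/2$, the learner always plays $\bot$, and the bound \eqref{eq:main} below is trivial. From now on we assume $\varepsilon<1/2$. Then $1\le W\le B$. Moreover $\bar D\le W/4$, because either $W\ge4\bar D$ or $W^2\ge16\bar DB\ge16\bar DW$.

We shrink the spending rate and the benchmark slightly:
\[
\bar\rho:=(1-2\varepsilon)\rho,\qquad \bar u:=(1-2\varepsilon)u+\tfrac1{KT}\mathbf 1,\qquad \cV:=\{\bar u:u\in\cU\}.
\]
Since $2\varepsilon\ge1/T$, we have $\cV\subseteq\Delta$. If $u$ is $D$-paced, then for every $i$ and every interval $I$,
\begin{equation}\label{eq:paced}
\sum_{t\in I}\bigl(\ip{c_{t,i}}{\bar u}-\bar\rho\bigr)\le\bar D .
\end{equation}

While it is active, the learner plays $x_t$ in the convex hull of $\cV$, so $x_t[a]\ge1/(KT)$. It forms the estimates
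\begin{equation}\label{eq:est}
\hat r_t[a]:=\frac{r_t[a]\,\mathbf 1\{a_t=a\}}{x_t[a]},\qquad
\hat c_{t,i}[a]:=\frac{c_{t,i}[a]\,\mathbf 1\{a_t=a\}}{x_t[a]+w_t[a]/\theta},
\end{equation}
where, with the convention $2B/0=\infty$,
\[
w_t[a]:=\min\Bigl\{1,\ \frac{2B}{\max_i\sum_{t'<t}\hat c_{t',i}[a]}\Bigr\}.
\]
The \emph{cap} $w_t[a]$ is an upper confidence bound on the weight that a paced distribution can give to arm $a$. Ordinary implicit exploration corresponds to $w_t\equiv1$, and its total bias can grow linearly with $T$. The caps make the bias grow with $B$ instead. Finally, define the estimated expenditure and the overspending of round $t$ by
\begin{equation}\label{eq:q}
e_{t,i}:=\ip{\hat c_{t,i}}{x_t}\in[0,1],\qquad q_{t,i}:=(1-\varepsilon)e_{t,i}-\bar\rho .
\end{equation}

\begin{algorithm}[t]
\caption{Meta-algorithm for adversarial BwK (stopped after round $T$)}\label{alg:meta}
\begin{algorithmic}[1]
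\Require Base learner $\cA(\alpha)$, where $\alpha$ is the weight given to rewards.
\For{epoch $j=1,\dots,J:=\lceil\log_2T\rceil$}
\State Start a fresh copy of $\cA(\alpha_j)$ with $\alpha_j:=2^{-j-1}W/(KL)$. Set $G=0$ and $Q=0\in\mathbb R^m$.
\Repeat
\State Get $x_t$ from $\cA$, play $a_t\sim x_t$, and give $\cA$ the estimates \eqref{eq:est}.
\State Add $r_t[a_t]$ to $G$, and add $q_{t,i}$ to $Q_i$ for each $i$.
\Until{$\max_iQ_i\ge18W$ or $G\ge4^{j+1}KL$}
\EndFor
\State Play $\bot$ in any remaining rounds, with all estimates set to zero.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:meta} halves the weight of the rewards whenever an epoch has overspent too much or has earned enough. The caps are not reset between epochs.

\begin{lemma}[Consumption estimates]\label{lem:est}
For every resource $i$:
\begin{enumerate}[label=\alph*.]
\item If $0\le v\le w_t$, then $\EE_{t-1}\exp\bigl(\ip{\hat c_{t,i}-c_{t,i}}{v}/\theta\bigr)\le1$.
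\item On every run, $\sum_tc_{t,i}[a_t]\le\sum_te_{t,i}+LW$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a is trivial after the last epoch. In any other round, let $z_a:=v[a]c_{t,i}[a]/(\theta x_t[a])$. Since $v[a]c_{t,i}[a]\le w_t[a]$, on the event $a_t=a$ we have
\[
\ip{\hat c_{t,i}}{v}/\theta\le z_a/(1+z_a)\le\log(1+z_a).
\]
Hence $\EE_{t-1}\exp(\ip{\hat c_{t,i}}{v}/\theta)\le1+\sum_ax_t[a]z_a\le\exp(\ip{c_{t,i}}{v}/\theta)$.

For part b, note that $c_{t,i}[a_t]=e_{t,i}+\ip{\hat c_{t,i}}{w_t}/\theta$. Fix $a$ and let $C_t:=\sum_{t'\le t}\hat c_{t',i}[a]\le KT^2$. We have $w_t[a]C_{t-1}\le2B$ and $w_t[a]\hat c_{t,i}[a]\le\theta\le B$, so $w_t[a]\le\min\{1,3B/C_t\}$. Therefore
\[
\sum_tw_t[a]\,\hat c_{t,i}[a]\le\int_0^{KT^2}\min\{1,3B/s\}\,\mathrm ds\le3BL .
\]
Summing over $a$ bounds the total bias by $3KBL/\theta=48KBL^2/W\le LW$.
\end{proof}

The base learner must control weighted regret and overspending together.

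\begin{assumption}[Guarantee of the base learner]\label{ass:base}
For $0<\alpha\le W/(4KL)$, the learner $\cA(\alpha)$ chooses $x_t$ in the convex hull of $\cV$ as a function of the past. For each $D$-paced $u\in\cU$, there are random variables $N_t$, determined by the end of round $t$, with two properties. First, $\EE_{t-1}N_t\le0$ whenever $\bar u\le w_t$. Second, every initial segment $I$ of the run satisfies
\begin{equation}\label{eq:base}
\alpha\sum_{t\in I}\bigl(\ip{\hat r_t}{\bar u}-r_t[a_t]\bigr)+\max\Bigl\{0,\max_{i\in[m]}\sum_{t\in I}q_{t,i}\Bigr\}
\le5W+\frac{3KL\alpha^2}{W}\sum_{t\in I}r_t[a_t]+\sum_{t\in I}N_t .
\end{equation}
\end{assumption}

\begin{theorem}[Budget and regret of the meta-algorithm]\label{thm:meta}
Under Assumptions~\ref{ass:obl}, \ref{ass:par} and~\ref{ass:base}, Algorithm~\ref{alg:meta} is budget-feasible, and every $D$-paced $u\in\cU$ satisfies
\begin{equation}\label{eq:main}
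R(u)-\EE[\REW]\le73\sqrt{KL\,R(u)}+\frac{40LW}{B}\,R(u).
\end{equation}
\end{theorem}

The full proof is in Appendix~\ref{app:meta}, and its outline is as follows. Each of the at most $L$ epochs overspends by $O(W)$, and the reduced rate $\bar\rho$ leaves room for this. By \eqref{eq:base}, the regret of epoch $j$ is at most $b_j:=9W/\alpha_j$, up to noise with nonpositive mean. If the epoch ends by overspending, its regret is at most $-b_j$. Since $b_{j+1}=2b_j$, such an epoch pays for the increase in the next bound. An epoch that ends in the other way has $b_j\le9\sqrt{KL\cdot\REW}$.

\begin{remark}
Consider a fixed reward weight $\alpha$ in \eqref{eq:base}. The first term can be as negative as $-\alpha\,\REW$, so the overspending is controlled only if $\alpha$ suits the eventual reward. Under adversarial rewards that quantity cannot be estimated from the early rounds. Halving $\alpha$ removes the need to know it.
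\end{remark}

\section{Regret guarantees}\label{sec:regret}

We now construct a base learner that satisfies Assumption~\ref{ass:base} and derive the regret bounds.

\paragraph{Prices and backlogs}
A primal-dual learner charges each strategy for its consumption at prices $\mu_t$. Let $s_t(v)$ be the backlog of $v$, meaning the vector of its largest overspendings on an interval that ends just before round $t$. By summation by parts, the total charge for the overspending of a paced $v$ is at most $\bar D-\sum_t\ip{\mu_t-\mu_{t-1}}{s_t(v)}$. Bounding this sum through the total variation of the prices leads to the term $\sqrt{\bar DB}$ in \eqref{eq:par}. To do better, we would like to add $\ip{\mu_t-\mu_{t-1}}{s_t(v)}$ to the loss of $v$, which cancels the sum. The learner's own share of these additions also cancels, provided that the prices respond to its overspending \emph{minus} the average backlog of the strategies it is playing.

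\paragraph{Backlog trackers}
Under bandit feedback $s_t(v)$ is unknown. Treating its estimation error as extra backlog would multiply that error by $\sqrt d$, which loses a power of $K$ when $d\approx K$. We use a tracker $y_t(v)$ that need not be accurate. It is enough that its error has little correlation with the price changes, and we enforce this by moving the tracker against them.

Set
\[
\eta:=\frac{KL}{W},\qquad\zeta:=\frac dW,\qquad\nu:=\frac LW,\qquad
H:=\begin{cases}\bar D&\text{if }\bar Dd\le B,\\0&\text{otherwise.}\end{cases}
\]
Let $\clip$ be the projection onto $[0,H]$. The choice $H=0$ switches the trackers off. We add a dummy resource $0$ with $e_{t,0}=q_{t,0}=0$, and define
\[
\hat g_{t,0}(v):=0,\qquad \hat g_{t,i}(v):=\ip{\hat c_{t,i}}{v}-\bar\rho\quad(i\in[m]).
\]
For a distribution $p$ over $\cV$, let $x(p):=\sum_vp(v)v$ and
\[
\Psi(p):=-\frac1\eta\sum_{a=1}^K\log x(p)[a]+\frac1\zeta\sum_{v\in\cV}p(v)\log p(v).
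\]
We write $\Br(p';p):=\Psi(p')-\Psi(p)-\ip{\nabla\Psi(p)}{p'-p}$ for its Bregman divergence. The rounds of one run of the base learner are numbered from $1$.

\begin{algorithm}[t]
\caption{Base learner $\cA(\alpha)$ with backlog trackers}\label{alg:base}
\begin{algorithmic}[1]
\State Let $p_1:=\arg\min_p\Psi(p)$, let $y_{1,i}(v):=0$, and let $\mu_0=\mu_1$ be uniform on $\{0,\dots,m\}$.
\For{round $t=1,2,\dots$}
\State Output $x_t:=x(p_t)$ and receive the estimates \eqref{eq:est}.
\State $\ell_t(v):=-\alpha\ip{\hat r_t}{v}+\ip{\mu_t}{\hat g_t(v)}+\ip{\mu_t-\mu_{t-1}}{y_t(v)}$ for $v\in\cV$.
\State $p_{t+1}:=\arg\min_p\ \ip{p}{\ell_t}+\Br(p;p_t)$.
\State $y_{t+1,i}(v):=\clip\bigl(y_{t,i}(v)+\hat g_{t,i}(v)-\theta\log(\mu_{t,i}/\mu_{t-1,i})\bigr)$ for $v\in\cV$ and $0\le i\le m$.
\State $Y_{t+1}:=\sum_vp_{t+1}(v)\,y_{t+1}(v)$.
\State Let $\mu_{t+1}$ be the distribution with $\mu_{t+1,i}\propto\exp\bigl(\nu\bigl(\sum_{t'\le t}q_{t',i}-Y_{t+1,i}\bigr)\bigr)$.
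\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Base learner]\label{thm:base}
Under Assumptions~\ref{ass:obl} and~\ref{ass:par}, Algorithm~\ref{alg:base} satisfies Assumption~\ref{ass:base}.
\end{theorem}

The prices move the trackers and the weights, which in turn move the prices. The proof in Appendix~\ref{app:base} shows that this loop is a contraction. Theorems~\ref{thm:meta} and~\ref{thm:base} together give our main upper bound.

\begin{corollary}[Finite classes]\label{cor:finite}
Under Assumptions~\ref{ass:obl} and~\ref{ass:par}, Algorithm~\ref{alg:meta} with base learner Algorithm~\ref{alg:base} is budget-feasible, and every $D$-paced $u\in\cU$ satisfies
\[
R(u)-\EE[\REW]\le O\Bigl(\sqrt{KL\,R(u)}+L^{3/2}R(u)\Bigl[\sqrt{\tfrac KB}+\min\Bigl\{\tfrac{D\sqrt d}{B},\sqrt{\tfrac DB}\Bigr\}\Bigr]\Bigr).
\]
\end{corollary}

\begin{corollary}[All paced distributions]\label{cor:all}
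Let $\cU$ consist of the points of $\Delta$ whose coordinates are multiples of $1/(KT)$. Then every $D$-paced $u\in\Delta$ satisfies
\[
R(u)-\EE[\REW]\le O\Bigl(\sqrt{KL\,R(u)}+L^2R(u)\Bigl[\sqrt{\tfrac KB}+\min\Bigl\{\tfrac{D\sqrt K}{B},\sqrt{\tfrac DB}\Bigr\}\Bigr]\Bigr).
\]
In particular, this holds with $\OPT_D$ in place of $R(u)$.
\end{corollary}

\begin{proof}
We have $|\cU|\le(KT+1)^K$, so $d=O(KL)$. Rounding $u$ down to the grid keeps it $D$-paced, because consumptions are nonnegative, and it lowers $R(u)$ by at most $\min\{1,R(u)\}\le\sqrt{R(u)}$. Apply Corollary~\ref{cor:finite} to the rounded point.
\end{proof}

\begin{remark}[Computation]\label{rem:comp}
A round updates $(m+1)|\cU|$ trackers and solves one convex program in $|\cU|$ variables. For the full grid, $|\cU|$ is exponential in $K$. To compete with distributions supported on at most $s$ arms, a grid of size $(K^2T+1)^s$ suffices, and $D\sqrt K$ improves to $D\sqrt s$.
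\end{remark}

\section{Stochastic consumptions}\label{sec:stoch}

In this section the input is random and independent of the learner's draws. We say that a fixed $u\in\Delta$ is \emph{feasible in mean} if, for all $t$ and $i$, the conditional expectation of $\ip{c_{t,i}}{u}$ given the earlier consumption vectors is at most $\rho$. The rewards are arbitrary and may depend on the consumptions.

\begin{corollary}[Adversarial rewards and stochastic consumptions]\label{cor:stoch}
Run the algorithm of Corollary~\ref{cor:all} with $D=\min\{3L\sqrt B,B\}$. If $u$ is feasible in mean and $V:=\EE[R(u)]$, then
\[
V-\EE[\REW]\le\tO\bigl(\sqrt{KV}+V\sqrt{K/B}\bigr).
\]
\end{corollary}

\begin{proof}
If $3L\sqrt B>B$, then $V\le3LV/\sqrt B$ and there is nothing to prove. Otherwise let $\lambda:=1/\sqrt B\le1$. A variable $X\in[0,1]$ with mean at most $\rho$ satisfies $\EE e^{\lambda(X-\rho)}\le e^{\lambda^2\rho}$. Applying this conditionally in each round, for every interval $I$ and resource $i$,
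\[
\PP\Bigl(\sum_{t\in I}(\ip{c_{t,i}}{u}-\rho)>D\Bigr)\le e^{\lambda^2B-\lambda D}=e^{1-3L}\le e^{-2L}.
\]
By a union bound, $u$ is $D$-paced with probability at least $1-1/T$. On that event we apply Corollary~\ref{cor:all} conditionally on the input, and then use Jensen's inequality. The complementary event contributes at most $\min\{1,V\}\le\sqrt V$.
\end{proof}

For i.i.d.\ rounds, the largest such $V$ is the value of the standard linear relaxation, which bounds the expected reward of every budget-feasible learner. We therefore recover \eqref{eq:iid}. The relaxation has an optimal solution supported on at most $m+1$ arms, so for constant $m$ a class of polynomial size suffices by Remark~\ref{rem:comp}.

\section{Lower bound}\label{sec:lower}

The next theorem matches Corollary~\ref{cor:all} up to a factor $O(L^2)$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Suppose that:
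\begin{enumerate}[label=\alph*.]
\item $K\ge2$, $m=1$ and $1\le D\le B$;
\item $V\ge1$ is an integer and $T\ge400KVB^{3/2}$.
\end{enumerate}
Then every budget-feasible learner has an input with $\OPT_D\le4V$ on which
\[
\OPT_D-\EE[\REW]\ge c\,\min\Bigl\{V,\ \sqrt{KV}+V\sqrt{\tfrac KB}+V\min\Bigl\{\tfrac{D\sqrt K}{B},\sqrt{\tfrac DB}\Bigr\}\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The first term is the ordinary bandit lower bound, and the second adapts a construction of \citet{bks}. The third uses a random-walk version of the spend-or-save dilemma, of the kind used by \citet{blmsx25}, encoded here by fixed distributions over arms.

\section{Conclusion}

Against paced distributions, adversarial BwK has the i.i.d.\ regret rate plus one term for uneven spending. That term is dominated when $D\le\sqrt B$, and all terms are optimal up to logarithms. Our guarantees hold in expectation against an oblivious adversary, and we have not optimized the logarithmic factors. We do not know whether the term $D\sqrt K$ can be attained over all of $\Delta$ in time polynomial in $K$.

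\appendix

\section{Proof of Theorem~\ref{thm:meta}}\label{app:meta}

\paragraph{Budget.}
Since $q_{t,i}\le1$, each epoch finishes with $Q_i\le18W+1\le19W$. There are at most $J\le L$ epochs, so $(1-\varepsilon)\sum_te_{t,i}\le\bar\rho T+19LW$. By Lemma~\ref{lem:est}b and the identity $20LW=\varepsilon B$,
\[
\sum_tc_{t,i}[a_t]\le\frac{(1-2\varepsilon)B+20LW}{1-\varepsilon}=B .
\]

\paragraph{Validity of the caps.}
Fix a $D$-paced $u\in\cU$, and let $\tau$ be the last round $t\le T$ with $\bar u\le w_t$. The caps start at $1$ and never increase. Hence the event $\{t\le\tau\}=\{\bar u\le w_t\}$ is determined before round $t$. By Lemma~\ref{lem:est}a,
\[
\EE\exp\Bigl(\frac1\theta\sum_{t\le\tau}\ip{\hat c_{t,i}-c_{t,i}}{\bar u}\Bigr)\le1\qquad\text{for each }i .
\]
If $\tau<T$, then $\bar u[a]>w_{\tau+1}[a]$ for some $a$, so $\sum_{t\le\tau}\ip{\hat c_{t,i}}{\bar u}>2B$ for some $i$. By \eqref{eq:paced}, $\sum_{t\le\tau}\ip{c_{t,i}}{\bar u}\le B+\bar D$. The difference of these sums exceeds $B-\bar D\ge3B/4\ge\theta L$. Markov's inequality and a union bound give
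\begin{equation}\label{eq:tau}
\PP(\tau<T)\le me^{-L}\le1/T .
\end{equation}

\paragraph{Regret of one epoch.}
Call the idle rounds at the end epoch $J+1$. Let $j^\star$ be the epoch that contains $\tau$, and let $I_j$ be the set of rounds $t\le\tau$ in epoch $j$. Put $b_j:=9\cdot2^{j+1}KL$, which equals $9W/\alpha_j$ for $j\le J$. In epoch $j\le J$ define
\[
N'_t:=\ip{r_t-\hat r_t}{\bar u}+N_t/\alpha_j,
\]
and in epoch $J+1$ let $N'_t:=0$. The epoch of round $t$ is known before that round, and $\hat r_t$ is unbiased in the first $J$ epochs. Thus $\EE\sum_{t\le\tau}N'_t\le0$. The probability space is finite, so all these variables are integrable.

For $j\le J$ we have $\sum_{t\in I_j}r_t[a_t]\le4^{j+1}KL+1$. The middle term on the right of \eqref{eq:base} is therefore at most $3W(1+1/16)\le4W$. Dividing \eqref{eq:base} by $\alpha_j$ shows that
\[
X_j:=\sum_{t\in I_j}\bigl(\ip{r_t}{\bar u}-r_t[a_t]-N'_t\bigr)\le b_j .
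\]
If $j<j^\star$ and epoch $j$ ended with $\max_iQ_i\ge18W$, the same inequality gives $X_j\le-b_j$. For the idle rounds, $X_{J+1}\le T\le b_{J+1}$.

\paragraph{Summing the epochs.}
If all epochs before $j^\star$ ended with $\max_iQ_i\ge18W$, then
\[
\sum_{j\le j^\star}X_j\le b_{j^\star}-\sum_{j<j^\star}b_j=b_1=36KL .
\]
Otherwise let $k<j^\star$ be the last epoch that did not. It earned at least $4^{k+1}KL$, so $b_k\le9\sqrt{KL\cdot\REW}$, and
\[
\sum_{j\le j^\star}X_j\le\sum_{j\le k}b_j+\Bigl(b_{j^\star}-\sum_{k<j<j^\star}b_j\Bigr)\le2b_k+b_{k+1}\le36\sqrt{KL\cdot\REW}.
\]
By \eqref{eq:tau}, the rounds after $\tau$ add at most $1$ to the expected regret. Using $R(\bar u)\ge(1-2\varepsilon)R(u)$ and Jensen's inequality,
\[
R(u)-\EE[\REW]\le2\varepsilon R(u)+36\sqrt{KL\,\EE[\REW]}+37KL .
\]
The claim \eqref{eq:main} is trivial if $\EE[\REW]>R(u)$ or if $R(u)<KL$. In the remaining case, the last two terms sum to at most $73\sqrt{KL\,R(u)}$. \qed

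\section{Proof of Theorem~\ref{thm:base}}\label{app:base}

The choice \eqref{eq:par} and the bound $W\le B$ imply
\begin{equation}\label{eq:facts}
\nu\le\eta\le\frac{W}{64B}\le\frac1{64},\qquad\eta\alpha\le\frac14,\qquad\nu\theta=\frac1{16},\qquad\zeta H^2\le\theta,\qquad H\le\bar D\le\frac W4 .
\end{equation}
If $H=0$, they also imply $2\nu\bar D\le W/(8B)$.

Fix an initial segment $\{1,\dots,n\}$ of the run. Sums over $t$ range over this segment, and sums over $i$ range over $\{0,\dots,m\}$. With $Y_1:=0$, define
\begin{align*}
\delta_t&:=\mu_t-\mu_{t-1},&\kappa_{t,i}&:=\log(\mu_{t,i}/\mu_{t-1,i}),&E_t&:=\sum_i\mu_{t,i}\kappa_{t,i}^2,\\
z_t&:=q_t-(Y_{t+1}-Y_t),&Z_t&:=\sum_i\mu_{t,i}z_{t,i}^2,&h_t(v)&:=\ip{\delta_t}{y_t(v)},\\
\chi_t&:=\ip{\mu_t}{e_t}\in[0,1],&\omega_t&:=\chi_t-\alpha r_t[a_t],&S_t&:=\eta\omega_t^2+\tfrac\zeta2\|h_t\|_\infty^2 .
\end{align*}
In this notation $\mu_{t+1,i}\propto\mu_{t,i}e^{\nu z_{t,i}}$. We will repeatedly use that $|\ip{\delta}{y}|\le\frac M2\|\delta\|_1$ when the entries of $\delta$ sum to zero and those of $y$ lie in $[0,M]$.

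\begin{lemma}[Regret and stability of the weights]\label{lem:omd}
For every $v\in\cV$,
\[
\sum_t\bigl(\ip{p_t}{\ell_t}-\ell_t(v)\bigr)\le2W+\sum_tS_t .
\]
Moreover, $\|p_{t+1}-p_t\|_1^2\le8\zeta S_t$ for every $t$.
\end{lemma}

\begin{proof}
The coordinates of $x(p)$ lie in $[1/(KT),1]$. The barrier therefore has a bounded gradient, and the entropy forces every $p_t$ to have full support. With $\psi(s):=s-1-\log s\ge0$,
\[
\Br(p;p_t)=\frac1\eta\sum_a\psi\Bigl(\frac{x(p)[a]}{x_t[a]}\Bigr)+\frac1\zeta\KL(p\|p_t).
\]
Up to an additive constant, $\ell_t(v)=\omega_tv[a_t]/x_t[a_t]+h_t(v)$. If $a_t=\bot$, the first term is absent and $\omega_t=0$. Let $\lambda\in\{1,2\}$ and $b:=\lambda\eta\omega_t\ge-1/2$. By Pinsker's inequality, every $p$ satisfies
\begin{align}
\lambda\ip{p_t-p}{\ell_t}-\Br(p;p_t)
&\le\frac1\eta\sup_{s>0}\bigl[b(1-s)-\psi(s)\bigr]+\sup_{s\ge0}\Bigl[\lambda\|h_t\|_\infty s-\frac{s^2}{2\zeta}\Bigr]\notag\\
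&=\frac{b-\log(1+b)}\eta+\frac{\lambda^2\zeta}2\|h_t\|_\infty^2\ \le\ \lambda^2S_t.\label{eq:step}
\end{align}
The last step uses $b-\log(1+b)\le b^2$ for $b\ge-1/2$.

Let $p^\star$ be the point mass at $v$. The first-order optimality condition for $p_{t+1}$ gives
\[
\ip{p_{t+1}-p^\star}{\ell_t}\le\Br(p^\star;p_t)-\Br(p^\star;p_{t+1})-\Br(p_{t+1};p_t).
\]
Add \eqref{eq:step} with $\lambda=1$ and $p=p_{t+1}$, and sum over $t$. The first claim follows, because $p_1$ minimizes $\Psi$ and so
\[
\Br(p^\star;p_1)\le\Psi(p^\star)-\Psi(p_1)\le\frac{K\log(KT)}\eta+\frac{\log|\cV|}\zeta\le2W .
\]
Comparing the objective that defines $p_{t+1}$ with its value at $p_t$ gives $\Br(p_{t+1};p_t)\le\ip{p_t-p_{t+1}}{\ell_t}$. By \eqref{eq:step} with $\lambda=2$,
\[
\frac{\|p_{t+1}-p_t\|_1^2}{2\zeta}\le\Br(p_{t+1};p_t)\le2\ip{p_t-p_{t+1}}{\ell_t}-\Br(p_{t+1};p_t)\le4S_t .\qedhere
\]
\end{proof}

\begin{lemma}[Stability of the prices]\label{lem:price}
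For every $t$,
\begin{equation}\label{eq:local}
\nu\|z_t\|_\infty\le\tfrac14,\qquad\KL(\mu_t\|\mu_{t-1})\le E_t,\qquad S_t\le\eta\omega_t^2+\tfrac\theta4E_t .
\end{equation}
Moreover,
\begin{equation}\label{eq:sums}
\theta\sum_tE_t\le\frac9{16}\,\nu\sum_tZ_t,\qquad
\nu\sum_tZ_t\le22\nu\sum_t(\chi_t+\rho)+\eta\sum_t\omega_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:local} together with $\|\kappa_t\|_\infty\le1/2$ by induction. We have $\kappa_1=0$. Suppose that $\|\kappa_t\|_\infty\le1/2$. Since $\sum_i\mu_{t,i}e^{-\kappa_{t,i}}=1$, and $e^s\le1+s+s^2$ for $|s|\le1$,
\[
\KL(\mu_t\|\mu_{t-1})=\sum_i\mu_{t,i}\bigl(\kappa_{t,i}-1+e^{-\kappa_{t,i}}\bigr)\le E_t\le\tfrac14 .
\]
Pinsker's inequality gives $\|h_t\|_\infty^2\le\frac{H^2}4\|\delta_t\|_1^2\le\frac{H^2}2E_t$. With $\zeta H^2\le\theta$, this proves the bound on $S_t$.

Let $M_t:=\frac H2\|p_{t+1}-p_t\|_1$. By Lemma~\ref{lem:omd},
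\begin{equation}\label{eq:M}
M_t^2\le2\zeta H^2S_t\le2\theta\eta\omega_t^2+\tfrac12\theta^2E_t .
\end{equation}
Write
\[
Y_{t+1,i}-Y_{t,i}=\sum_v\bigl(p_{t+1}(v)-p_t(v)\bigr)y_{t+1,i}(v)+\sum_vp_t(v)\bigl(y_{t+1,i}(v)-y_{t,i}(v)\bigr).
\]
The first sum is at most $M_t$ in absolute value. Since $\clip$ is $1$-Lipschitz and $\ip{\hat c_{t,i}}{v}\ge0$, the second is at most $e_{t,i}+\rho+\theta|\kappa_{t,i}|$ in absolute value. Also $|q_{t,i}|\le e_{t,i}+\rho$. Hence
\begin{equation}\label{eq:z}
|z_{t,i}|\le2e_{t,i}+2\rho+\theta|\kappa_{t,i}|+M_t .
\end{equation}
By \eqref{eq:facts}, $|\omega_t|\le\max\{1,\alpha\}\le1/(4\eta)$. Then \eqref{eq:M} gives $\nu^2M_t^2\le\frac1{128}+\frac1{2048}<\frac1{100}$, and
\[
\nu|z_{t,i}|\le4\nu+\tfrac1{32}+\tfrac1{10}\le\tfrac14 .
\]
Let $A_t:=\log\sum_i\mu_{t,i}e^{\nu z_{t,i}}$, so that $|A_t|\le1/4$. Since $\kappa_{t+1,i}=\nu z_{t,i}-A_t$, we get $\|\kappa_{t+1}\|_\infty\le1/2$. This completes the induction.

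For \eqref{eq:sums}, Jensen's inequality and $e^s\le1+s+s^2$ give
\begin{equation}\label{eq:A}
\nu\ip{\mu_t}{z_t}\le A_t\le\nu\ip{\mu_t}{z_t}+\nu^2Z_t .
\end{equation}
Since $\nu\sqrt{Z_t}\le1/4$, it follows that $|A_t|\le\frac54\nu\sqrt{Z_t}$. Using $\mu_{t+1}\le\sqrt e\,\mu_t$ and the triangle inequality in $L^2(\mu_t)$,
\[
E_{t+1}\le\sqrt e\,(9/4)^2\nu^2Z_t\le9\nu^2Z_t .
\]
As $E_1=0$ and $\nu\theta=1/16$, this proves the first part of \eqref{eq:sums}. Next, square \eqref{eq:z}, average under $\mu_t$, and use \eqref{eq:M} and $e_{t,i},\rho\le1$:
\[
Z_t\le16(\chi_t+\rho)+8\theta\eta\omega_t^2+6\theta^2E_t .
\]
Here $6\theta^2\sum_tE_t\le\frac{54}{256}\sum_tZ_t\le\frac14\sum_tZ_t$. Summing over $t$ and rearranging gives the second part.
\end{proof}

The next lemma is the only place where pacing enters the analysis of the base learner.

\begin{lemma}[Charges of a paced strategy]\label{lem:track}
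Let $u\in\cU$ be $D$-paced. There are random variables $N_t$, determined by the end of round $t$ and not depending on $n$, such that $\EE_{t-1}N_t\le0$ whenever $\bar u\le w_t$, and
\[
P:=\sum_t\bigl(\ip{\mu_t}{\hat g_t(\bar u)}+\ip{\delta_t}{y_t(\bar u)}\bigr)\le\frac W2+\theta\sum_tE_t+\frac WB\sum_t\chi_t+\sum_tN_t .
\]
\end{lemma}

\begin{proof}
Let $g_{t,i}:=\ip{c_{t,i}}{\bar u}-\bar\rho$ for $i\in[m]$, let $g_{t,0}:=0$, and let $\xi_t:=\hat g_t(\bar u)-g_t$. Define the true backlog by $s_1:=0$ and $s_{t+1,i}:=\max\{0,s_{t,i}+g_{t,i}\}$. Each $s_{t,i}$ is a sum of $g_{\cdot,i}$ over a possibly empty interval, so $0\le s_{t,i}\le\bar D$ by \eqref{eq:paced}. Since $g_t\le s_{t+1}-s_t$,
\begin{equation}\label{eq:abel}
\sum_t\bigl(\ip{\mu_t}{g_t}+\ip{\delta_t}{s_t}\bigr)\le\sum_t\bigl(\ip{\mu_t}{s_{t+1}}-\ip{\mu_{t-1}}{s_t}\bigr)\le\bar D .
\end{equation}
Let $\gamma_t:=y_t(\bar u)-s_t$ be the tracking error. By \eqref{eq:abel},
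\begin{equation}\label{eq:P}
P\le\bar D+\sum_t\bigl(\ip{\mu_t}{\xi_t}+\ip{\delta_t}{\gamma_t}\bigr).
\end{equation}

\emph{Case $H=\bar D$.} Define
\[
\phi(s):=\theta(e^{s/\theta}-1)-s,\qquad\Gamma_t:=\sum_i\mu_{t-1,i}\,\phi(\gamma_{t,i}).
\]
The function $\phi$ is convex with minimum $\phi(0)=0$. Thus $\Gamma_1=0$ and $\Gamma_t\ge0$. In this case $s_{t+1,i}=\clip(s_{t,i}+g_{t,i})$. As $\clip$ is nondecreasing and $1$-Lipschitz, $\gamma_{t+1,i}$ lies between $0$ and $\gamma_{t,i}+\xi_{t,i}-\theta\kappa_{t,i}$. Using $\mu_{t,i}e^{-\kappa_{t,i}}=\mu_{t-1,i}$, we obtain
\begin{align*}
\Gamma_{t+1}&\le\sum_i\mu_{t,i}\,\phi(\gamma_{t,i}+\xi_{t,i}-\theta\kappa_{t,i})\\
&=\theta\sum_i\mu_{t-1,i}\,e^{(\gamma_{t,i}+\xi_{t,i})/\theta}-\theta-\ip{\mu_t}{\gamma_t+\xi_t}+\theta\,\KL(\mu_t\|\mu_{t-1}).
\end{align*}
Set
\[
N_t:=\theta\sum_i\mu_{t-1,i}\,e^{\gamma_{t,i}/\theta}\bigl(e^{\xi_{t,i}/\theta}-1\bigr).
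\]
Both $\mu_{t-1}$ and $\gamma_t$ are determined before round $t$. By Lemma~\ref{lem:est}a, $\EE_{t-1}N_t\le0$ whenever $\bar u\le w_t$. Subtracting $\Gamma_t$ from the bound on $\Gamma_{t+1}$ and using \eqref{eq:local} gives
\[
\ip{\mu_t}{\xi_t}+\ip{\delta_t}{\gamma_t}\le\Gamma_t-\Gamma_{t+1}+\theta E_t+N_t .
\]
Substituting into \eqref{eq:P} yields $P\le\bar D+\theta\sum_tE_t+\sum_tN_t$, which implies the claim.

\emph{Case $H=0$.} Set $N_t:=\ip{\mu_t}{\xi_t}$. Its conditional mean is nonpositive because $\EE_{t-1}\hat c_{t,i}\le c_{t,i}$. Here $\gamma_t=-s_t$ and $z_t=q_t$. Since $\nu\|z_t\|_\infty\le1/4$,
\[
\|\delta_{t+1}\|_1=e^{-A_t}\sum_i\mu_{t,i}\bigl|e^{\nu z_{t,i}}-e^{A_t}\bigr|
\le2e^{1/4}\sum_i\mu_{t,i}\bigl|e^{\nu z_{t,i}}-1\bigr|\le4\nu(\chi_t+\rho).
\]
Therefore
\[
\sum_t\ip{\delta_t}{\gamma_t}\le2\nu\bar D\sum_t(\chi_t+\rho)\le\frac W{8B}\sum_t\chi_t+\frac W8 .
\]
The claim follows from \eqref{eq:P} and $\bar D\le W/4$.
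\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Fix $i\in\{0,\dots,m\}$. We have $\sum_t(\nu z_{t,i}-A_t)=\log(\mu_{n+1,i}/\mu_{1,i})\le\log(m+1)\le L$. By \eqref{eq:A},
\[
\sum_tz_{t,i}\le\sum_t\ip{\mu_t}{z_t}+W+\nu\sum_tZ_t .
\]
The left side equals $\sum_tq_{t,i}-Y_{n+1,i}$, and $0\le Y_{n+1,i}\le H$. Summation by parts gives
\[
\sum_t\ip{\mu_t}{z_t}=\sum_t\bigl(\ip{\mu_t}{q_t}+\ip{\delta_t}{Y_t}\bigr)-\ip{\mu_n}{Y_{n+1}} .
\]
Consequently,
\begin{equation}\label{eq:dual}
\sum_tq_{t,i}\le\sum_t\bigl(\ip{\mu_t}{q_t}+\ip{\delta_t}{Y_t}\bigr)+H+W+\nu\sum_tZ_t .
\end{equation}

By the definitions of $\ell_t$ and $q_t$,
\[
\ip{p_t}{\ell_t}=-\alpha r_t[a_t]+\ip{\mu_t}{q_t}+\varepsilon\chi_t+\ip{\delta_t}{Y_t},\qquad
\sum_t\ell_t(\bar u)=-\alpha\sum_t\ip{\hat r_t}{\bar u}+P .
\]
We apply Lemma~\ref{lem:omd} with $v=\bar u$ and add \eqref{eq:dual}. The terms $\ip{\mu_t}{q_t}+\ip{\delta_t}{Y_t}$ cancel, leaving
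\[
\alpha\sum_t\bigl(\ip{\hat r_t}{\bar u}-r_t[a_t]\bigr)+\sum_tq_{t,i}
\le3W+H+P+\sum_t\bigl(\nu Z_t+S_t-\varepsilon\chi_t\bigr).
\]
By Lemma~\ref{lem:track} and \eqref{eq:local}, and then \eqref{eq:sums}, the right side is at most
\begin{align*}
&\tfrac{15}4W+\sum_t\Bigl(\nu Z_t+\tfrac54\theta E_t+\eta\omega_t^2+\bigl(\tfrac WB-\varepsilon\bigr)\chi_t+N_t\Bigr)\\
&\qquad\le\tfrac{15}4W+\sum_t\Bigl(44\nu(\chi_t+\rho)+3\eta\omega_t^2+\bigl(\tfrac WB-\varepsilon\bigr)\chi_t+N_t\Bigr).
\end{align*}
We have $44\nu n\rho\le44\nu B\le W$ and $\omega_t^2\le\chi_t+\alpha^2r_t[a_t]$. The total coefficient of $\chi_t$ is then at most $47\eta+W/B-\varepsilon\le2W/B-\varepsilon\le0$. What remains is at most
\[
5W+3\eta\alpha^2\sum_tr_t[a_t]+\sum_tN_t .
\]
Taking the maximum over $i\in\{0,\dots,m\}$ proves \eqref{eq:base}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We give three distributions over inputs, each supported on inputs with $\OPT_D\le4V$. In each case, a lower bound on the average regret yields a single input with at least that regret. The largest of the three bounds proves the theorem.

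\paragraph{The term $\sqrt{KV}$.}
\citet[Theorem~5.1]{acfs} show that for $K\ge2$ arms and $V$ rounds, there is a distribution over $[0,1]$-valued rewards on which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{KV},V\}$ against the best arm. Use these rewards in the first $V$ rounds, zero rewards afterwards, and zero consumption throughout. Every arm is paced, and playing $\bot$ does not help.

\paragraph{The term $V\sqrt{K/B}$.}
If $V<2B$, this term is at most $\sqrt{2KV}$ and the first construction suffices. Assume $V\ge2B$, and set
\[
\pi:=B/V\le\tfrac12,\qquad\beta:=\tfrac1{24}\min\{1,\sqrt{K/B}\}.
\]
Every arm in $[K]$ has reward $1$ in every round. Arm $a$ consumes $(\pi+X_{t,a})/2$ in round $t$, where the $X_{t,a}$ are independent Bernoulli variables. Under $\PP_0$ they all have mean $\pi$. Under $\PP_a$ those of arm $a$ have mean $(1-2\beta)\pi$, so that this arm has mean consumption $(1-\beta)\pi$. A paced distribution consumes at most $B+D\le2B$, and each unit of reward consumes at least $\pi/2$. Hence $\OPT_D\le4V$.

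Let $n_a$ be the number of pulls of arm $a$. Budget feasibility gives $\REW=\sum_an_a\le2V$ on every run. It also gives
\[
\pi\,\EE_0[\REW]\le B,\qquad\pi\,\EE_a[\REW]-\pi\beta\,\EE_a[n_a]\le B .
\]
Choose $a$ with $\EE_0[n_a]\le V/K$. The divergence between the two Bernoulli laws is at most their $\chi^2$-divergence, which is at most $16\pi\beta^2$. By the chain rule, the divergence from the law of the transcript under $\PP_0$ to its law under $\PP_a$ is at most $16B\beta^2/K\le1/36$. By Pinsker's inequality their total variation distance is at most $1/8$. Thus $\EE_a[n_a]\le V/2+2V/8$, and
\[
\EE_a[\REW]\le V+\tfrac34\beta V .
\]

Let $u$ put weight $(1+\beta)V/T$ on arm $a$ and the rest on $\bot$. Then $R(u)=(1+\beta)V$, and the mean consumption of $u$ per round under $\PP_a$ is $(1-\beta^2)\rho\le\rho$. Its total consumption has variance at most $(1+\beta)^2VB/(4T)$. By Kolmogorov's inequality, all its centered partial sums lie in $[-\frac12,\frac12]$ except with probability at most $2VB/T\le\beta/16$. In that case $u$ is $1$-paced. Hence $\EE_a[\OPT_D]\ge(1+\beta)V-\beta V/8$, and the expected regret is at least $\beta V/8$.

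\paragraph{The pacing term.}
Let
\[
k:=\min\{\lfloor K/2\rfloor,\lfloor B/D\rfloor\},\qquad n:=\lfloor T/(2k)\rfloor,\qquad\beta:=kD/B\le1 .
\]
Then $k\ge\frac13\min\{K,B/D\}$ and $D/4\le n\rho\beta\le D/2$.

Let $P_0=1,P_1,\dots,P_k$ be a symmetric random walk with step size $1/\lceil\sqrt{2k}\rceil$, absorbed at $0$ and $2$. By Kolmogorov's inequality, it is absorbed within $k$ steps with probability at most $1/2$. Since $\lceil\sqrt{2k}\rceil\le2\sqrt k$,
\[
\EE\sum_{j=1}^k|P_j-P_{j-1}|\ge\frac{\sqrt k}4 .
\]

Label $2k$ of the arms $(j,\sigma)$, with $j\in[k]$ and $\sigma\in\{-1,1\}$. Split the first $2kn$ rounds into $k$ blocks, each with two halves of length $n$.
\begin{itemize}
\item In the first half of block $j$, arm $(j,\sigma)$ consumes $k\rho(1-\sigma\beta)$, and we set $P_{(t)}:=P_{j-1}$.
\item In the second half, it consumes $k\rho(1+\sigma\beta)$, and we set $P_{(t)}:=P_j$.
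\item In the rounds after the last block, both arms $(k,\pm1)$ consume $k\rho$, and we set $P_{(t)}:=P_k$.
\end{itemize}
All other consumptions are zero. The reward of every arm in round $t$ is $(V/B)P_{(t)}$ times its consumption. Consumptions are at most $2kB/T\le1$ and rewards are at most $4kV/T\le1$. Also $\OPT_D\le(2V/B)(B+D)\le4V$.

Let $C_t$ be the learner's consumption in round $t$. It depends only on the learner's own randomness and on the walk up to $P_{(t)}$. The walk is a nonnegative martingale, so
\[
\EE[\REW]=\frac VB\,\EE\sum_tP_{(t)}C_t=\frac VB\,\EE\Bigl[P_k\sum_tC_t\Bigr]\le V .
\]

Let $\sigma_j$ be the sign of $P_j-P_{j-1}$, chosen arbitrarily if the increment is zero. Let $u$ put weight $1/k$ on each arm $(j,\sigma_j)$. The partial sums of $\ip{c_{t,1}}{u}-\rho$ stay in $[-n\rho\beta,n\rho\beta]$, so $u$ is $D$-paced. Therefore
\[
\EE[\OPT_D]\ge\EE[R(u)]=\frac VB\,\EE\Bigl[\rho\sum_{t=1}^TP_{(t)}+n\rho\beta\sum_{j=1}^k|P_j-P_{j-1}|\Bigr]\ge V+\frac{VD\sqrt k}{16B}.
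\]
The expected regret is at least $\frac V{16\sqrt3}\min\{D\sqrt K/B,\sqrt{D/B}\}$. \qed

\end{document}
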